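\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A Short Proof of the Finite-Time Bound for Asymmetric Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partially observable reinforcement learning, a critic can use the environment state during training even though the policy never sees it.
Lambrechts, Ernst and Mahajan (2025) justified this practice with a finite-time bound for asymmetric temporal difference learning, made of a learning term, an approximation term and a distribution shift term.
We give a one-page proof of that bound, with the same assumptions and constants.
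The proof treats the algorithm as least-squares regression with perturbed labels, and bounds each update by three squares whose expectations can be read off directly.
It also shows that the distribution shift term can be deleted.
\end{abstract}

\section{Introduction}

In many reinforcement learning problems, the agent must act on a summary of its past observations, called the agent state, while the true state of the environment stays hidden.
That state is nevertheless often available during training, for example from a simulator.
Asymmetric actor-critic algorithms exploit it by passing it to the critic alone \citep{pinto2018,baisero2022}.

\citet{lambrechts2025} explained the benefit of such critics under linear function approximation.
Their main result (Theorem~3 of their paper) bounds the error of asymmetric $m$-step temporal difference learning after $K$ updates.
Unlike the bound of \citet{cayci2024} for a symmetric critic, it has no term due to aliasing in the agent state.
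Its proof, the only one we are aware of, follows the drift analysis of \citet{bhandari2018} and \citet{cayci2024}.
Most of the effort goes into cross terms between the learning, approximation and bootstrapping errors, and into the mismatch between the distributions at the two ends of a sampled trajectory.

In this work, we prove the same theorem without estimating any of these cross terms.
If the algorithm could bootstrap from the true Q-function, it would be the least-mean-squares rule of \citet{widrow1960} with unbiased labels.
Bootstrapping from the current critic perturbs these labels, and a scalar inequality shows that this costs at most the square of the perturbation.
Under discounted sampling, the mean square of the perturbation is at most $\gamma^m$ times the mean squared error of the critic, so it is absorbed by the quantity being bounded.
The resulting bound is never larger than the original one, and has no distribution shift term.

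Both ingredients come from earlier work.
The scalar inequality combines two classical estimates for the least-mean-squares rule: the loss bound of \citet{cesabianchi1996} and the robustness bound of \citet{hassibi1996}.
\citet{schapire1996} carried the former approach over to temporal differences, with worst-case bounds for a variant of TD($\lambda$) along a single trajectory.
The property of discounted sampling that we use is the one that makes the Bellman operator a $\sqrt{\gamma}$-contraction.
It was used by \citet{hallak2016} for emphatic learning, by \citet{vanderlaan2025} for fitted Q-evaluation, and by \citet{wang2026} for neural temporal difference learning.
The last of these is the closest to our setting, and its learning term has $1-\sqrt{\gamma}$ in the denominator where the theorem considered here, for $m=1$, requires $1-\gamma$.
Our contribution is to combine the two ingredients so that only squared errors appear, which shortens the argument and gives the required constants.
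Both are proved below, and no result from these works is assumed.

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:algorithms} describes the algorithms.
Section~\ref{sec:bounds} states the bounds and compares the two proofs, and Section~\ref{sec:conclusion} concludes.
The complete proof of the main theorem is in Appendix~\ref{app:asym}.

\section{Background}
\label{sec:background}

The setting is that of \citet{lambrechts2025}.
Subsection~\ref{subsec:pomdp} describes the process and its visitation distributions, and Subsection~\ref{subsec:q} describes the function to be learned.

\subsection{Partially Observable Markov Decision Process}
\label{subsec:pomdp}

Consider a partially observable Markov decision process with discrete states, actions and observations, and discount factor $\gamma \in [0,1)$.
The agent keeps a discrete agent state $Z_t$, with update distribution $U$, and follows an agent-state policy $\pi$.
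From a given distribution of $(S_0,Z_0)$, the process evolves as,
\begin{align*}
    A_t &\sim \pi(\cdot|Z_t), & S_{t+1} &\sim T(\cdot|S_t,A_t), \\
    O_{t+1} &\sim O(\cdot|S_{t+1}), & Z_{t+1} &\sim U(\cdot|Z_t,A_t,O_{t+1}),
\end{align*}
with rewards $R_t = R(S_t,A_t,S_{t+1}) \in [0,1]$.
Hence $X_t = (S_t,Z_t,A_t)$ is a time-homogeneous Markov chain.

Fix an integer $m \geq 1$.
The sampling distribution $d$ is the discounted visitation distribution of this chain, and the bootstrapping distribution $d_m$ is obtained by running the chain for $m$ steps from $d$,
\begin{equation*}
    d(x) = (1-\gamma) \sum_{t=0}^\infty \gamma^t \Pr(X_t = x),
    \qquad
    d_m(x) = (1-\gamma) \sum_{t=0}^\infty \gamma^t \Pr(X_{t+m} = x).
\end{equation*}
The series for $\gamma^m d_m$ is the series for $d$ without its first $m$ terms.
Therefore,
\begin{equation}
    \gamma^m d_m(x) \leq d(x) \quad \text{for all } x.
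    \label{eq:domination}
\end{equation}
For a distribution $\mu$, we write $\norm{f}_\mu^2 = \sum_x \mu(x) f(x)^2$.

\subsection{Asymmetric Q-function}
\label{subsec:q}

The asymmetric Q-function is the expected return of the chain started at $x = (s,z,a)$, that is, $\Q^\pi(x) = \E[\sum_{t \geq 0} \gamma^t R_t \mid X_0 = x]$.
It takes values in $[0,\frac{1}{1-\gamma}]$, and the Markov property gives the Bellman equation,
\begin{equation}
    \Q^\pi(x) = \E\Bigl[\,\sum_{t=0}^{m-1} \gamma^t R_t + \gamma^m \Q^\pi(X_m) \Bigm| X_0 = x\Bigr].
    \label{eq:bellman}
\end{equation}

\section{Temporal Difference Learning Algorithms}
\label{sec:algorithms}

Subsection~\ref{subsec:asym-td} presents the algorithm of the main theorem.
Subsection~\ref{subsec:sym-td} presents its symmetric counterpart, which is used only for comparison.

\subsection{Asymmetric Critic}
\label{subsec:asym-td}

Let $\phi$ be a feature map into $\mathbb{R}^{d_\phi}$ with $\norm{\phi(x)}_2 \leq 1$, and let $\widehat{\Q}_\beta(x) = \langle \beta, \phi(x) \rangle$.
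Given $B > 0$, let $\Gamma$ be the Euclidean projection onto the ball $\{\beta : \norm{\beta}_2 \leq B\}$.
We denote by $\beta_*$ a parameter in this ball that attains the best approximation error,
\begin{equation*}
    \eps_* = \min_{\norm{\beta}_2 \leq B} \norm{\widehat{\Q}_\beta - \Q^\pi}_d.
\end{equation*}
The critic is learned by Algorithm~\ref{algo:td}.
As in the original analysis, $\beta_0$ is any point of the ball and the $K$ trajectories are independent.
Note that $X_{k,0} \sim d$ and $X_{k,m} \sim d_m$.

\begin{algorithm}[ht]
\caption{$m$-step temporal difference learning}
\label{algo:td}
\begin{algorithmic}
    \STATE \textbf{input:} policy $\pi$, integers $m, K \geq 1$, step size $\alpha$, radius $B$, parameter $\beta_0$ with $\norm{\beta_0}_2 \leq B$.
    \FOR{$k = 0, \dots, K-1$}
        \STATE Draw $X_{k,0} \sim d$ and follow $\pi$ for $m$ steps, collecting $R_{k,0}, \dots, R_{k,m-1}$ and reaching $X_{k,m}$.
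        \STATE Set $G_k = \sum_{i=0}^{m-1} \gamma^i R_{k,i}$.
        \STATE Set $\delta_k = G_k + \gamma^m \widehat{\Q}_{\beta_k}(X_{k,m}) - \widehat{\Q}_{\beta_k}(X_{k,0})$.
        \STATE Set $\beta_{k+1} = \Gamma(\beta_k + \alpha \delta_k \phi(X_{k,0}))$.
    \ENDFOR
    \STATE \textbf{return:} $\overline{\Q}^\pi = \frac{1}{K} \sum_{k=0}^{K-1} \widehat{\Q}_{\beta_k}$.
\end{algorithmic}
\end{algorithm}

\subsection{Symmetric Critic}
\label{subsec:sym-td}

The symmetric critic only sees $W_{k,i} = (Z_{k,i},A_{k,i})$.
It runs Algorithm~\ref{algo:td} with features $\chi(z,a)$ of norm at most one, and we denote its output by $\overline{Q}^\pi$.
Its goal is to estimate $Q^\pi(z,a)$, the expected return given the initial agent state and action alone.
The Bellman equation associated with its samples is,
\begin{equation}
    \widetilde{Q}^\pi(w) = \E\bigl[G_k + \gamma^m \widetilde{Q}^\pi(W_{k,m}) \bigm| W_{k,0} = w\bigr],
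    \label{eq:sym-bellman}
\end{equation}
where we set $\widetilde{Q}^\pi(w) = 0$ if $\Pr(W_{k,0} = w) = 0$.
The right-hand side defines a $\gamma^m$-contraction in supremum norm on the functions with values in $[0,\frac{1}{1-\gamma}]$, so exactly one such function solves it.
Because of aliasing, $\widetilde{Q}^\pi$ may differ from $Q^\pi$.

\section{Finite-Time Analysis}
\label{sec:bounds}

We state the main theorem in Subsection~\ref{subsec:asym-bound} and its symmetric analogue in Subsection~\ref{subsec:sym-bound}.
Subsection~\ref{subsec:discussion} explains which parts of the original proof become unnecessary.

\subsection{Finite-Time Bound for the Asymmetric Critic}
\label{subsec:asym-bound}

\begin{theorem}[Finite-time bound for the asymmetric critic]
\label{thm:main}
Let $L = 2B + \frac{1}{2(1-\gamma)}$.
For every agent-state policy $\pi$, all $m, K \geq 1$ and every $B > 0$, Algorithm~\ref{algo:td} with $\alpha = 1/\sqrt{K}$ satisfies,
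\begin{equation}
    \sqrt{\E\bigl[\norm{\Q^\pi - \overline{\Q}^\pi}_d^2\bigr]}
    \;\leq\;
    \frac{L K^{-1/4} + \eps_*}{\sqrt{1-\gamma^m}}
    \;\leq\;
    \eps_{\mathrm{td}} + \eps_{\mathrm{app}},
    \label{eq:main}
\end{equation}
where,
\begin{equation*}
    \eps_{\mathrm{td}} = \sqrt{\frac{4B^2 + \bigl(\frac{1}{1-\gamma} + 2B\bigr)^2}{2\sqrt{K}(1-\gamma^m)}},
    \qquad
    \eps_{\mathrm{app}} = \frac{1+\gamma^m}{1-\gamma^m}\, \eps_*.
\end{equation*}
\end{theorem}

Appendix~\ref{app:asym} contains the proof.
Theorem~3 of \citet{lambrechts2025} bounds the same quantity by $\eps_{\mathrm{td}} + \eps_{\mathrm{app}} + \eps_{\mathrm{shift}}$, with,
\begin{equation*}
    \eps_{\mathrm{shift}} = \Bigl(B + \frac{1}{1-\gamma}\Bigr) \sqrt{\frac{2\gamma^m}{1-\gamma^m} \sqrt{\norm{d_m - d}_{\mathrm{TV}}}}.
\end{equation*}
Since $\eps_{\mathrm{shift}} \geq 0$, it follows from Theorem~\ref{thm:main}.
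The deleted term does not decrease with $K$.
Without it, the bound shows that the error tends to zero whenever $\eps_* = 0$, even if $d$ is far from stationary.
The coefficient of $\eps_*$ in the middle of \eqref{eq:main} matches the classical factor $(1-\kappa^2)^{-1/2}$ for the fixed point of a projected $\kappa$-contraction \citep{tsitsiklis1999}, with $\kappa = \gamma^{m/2}$.

\subsection{Finite-Time Bound for the Symmetric Critic}
\label{subsec:sym-bound}

The same proof covers the symmetric critic, with $d$ now standing for its marginal on $(z,a)$.

\begin{corollary}[Finite-time bound for the symmetric critic]
\label{cor:sym}
Let $\eps_\chi = \min_{\norm{\beta}_2 \leq B} \norm{\langle \beta, \chi(\cdot) \rangle - Q^\pi}_d$.
Under the conditions of Theorem~\ref{thm:main},
\begin{equation*}
    \sqrt{\E\bigl[\norm{Q^\pi - \overline{Q}^\pi}_d^2\bigr]}
    \leq
    \frac{L K^{-1/4} + \eps_\chi + 2 \norm{Q^\pi - \widetilde{Q}^\pi}_d}{\sqrt{1-\gamma^m}}.
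\end{equation*}
\end{corollary}

Appendix~\ref{app:sym} contains the proof.
The only additional term comes from the aliasing bias $\norm{Q^\pi - \widetilde{Q}^\pi}_d$.
The comparison made by \citet{lambrechts2025} thus persists once the shift term is removed from both bounds.

\subsection{Discussion}
\label{subsec:discussion}

Both the original proof and ours telescope the potential $\norm{\beta_k - \beta_*}_2^2$.
To control its drift, the original proof needs four further steps, none of which occurs here.
\begin{enumerate}
    \item It expands the drift into four products of errors and treats them separately, starting from the Cauchy--Schwarz inequality.
    Here, the drift is bounded by three squares before any expectation is taken, in \eqref{eq:step}.
    \item It passes from $d_m$ to $d$ through total variation and uniform bounds on the errors, which creates $\eps_{\mathrm{shift}}$.
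    Here, $d_m$ occurs in a single square, to which \eqref{eq:domination} applies.
    \item It bounds the semi-gradient uniformly over the ball.
    Here, the second-order term is absorbed in \eqref{eq:step}, and the size of $\delta_k$ is never estimated.
    \item It arrives at a drift with both a linear and a quadratic term in the root mean squared error, and carries an auxiliary offset through the averaging to handle them.
    Here, the drift bound is affine in the mean squared error and is simply summed.
\end{enumerate}
Our argument ends with a short case distinction on the step size, whose only role is to put the bound in the form \eqref{eq:main} for every $K \geq 1$.
The underlying inequality \eqref{eq:oracle} holds for every $\alpha \in (0,1)$, and its derivation is unchanged if the projection is omitted.

Inequality \eqref{eq:domination} alone would not give this simplification.
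Inserted in the original argument, it removes the second step but keeps the other three.
It also replaces $1-\gamma^m$ by the smaller $1-\gamma^{m/2}$ in the denominators, so the resulting bound would not imply the original theorem, for instance when $d_m = d$.

\section{Conclusion}
\label{sec:conclusion}

In this work, we derived the main theorem of \citet{lambrechts2025}, without its distribution shift term, from a scalar inequality for least-squares updates, the Bellman equation, and the relation $\gamma^m d_m \leq d$.
We did not revisit their analysis of the actor, which takes the critic bound as an input, or their estimate of the aliasing bias in terms of beliefs.
We also kept their step size, and therefore their rate in $K$.
Faster rates are known under stationary sampling \citep{kobeissi2026}, and adapting them to discounted sampling is a natural direction for future work.

\begin{thebibliography}{99}

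\bibitem[Baisero and Amato(2022)]{baisero2022}
A.~Baisero and C.~Amato.
Unbiased asymmetric reinforcement learning under partial observability.
In \emph{International Conference on Autonomous Agents and Multiagent Systems}, 2022.

\bibitem[Bhandari et~al.(2018)]{bhandari2018}
J.~Bhandari, D.~Russo, and R.~Singal.
A finite time analysis of temporal difference learning with linear function approximation.
In \emph{Conference on Learning Theory}, 2018. arXiv:1806.02450.

\bibitem[Cayci et~al.(2024)]{cayci2024}
S.~Cayci, N.~He, and R.~Srikant.
Finite-time analysis of natural actor-critic for POMDPs.
\emph{SIAM Journal on Mathematics of Data Science}, 2024. arXiv:2202.09753.

\bibitem[Cesa-Bianchi et~al.(1996)]{cesabianchi1996}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth.
Worst-case quadratic loss bounds for prediction using linear functions and gradient descent.
\emph{IEEE Transactions on Neural Networks}, 7(3):604--619, 1996.

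\bibitem[Hallak et~al.(2016)]{hallak2016}
A.~Hallak, A.~Tamar, R.~Munos, and S.~Mannor.
Generalized emphatic temporal difference learning: Bias-variance analysis.
In \emph{AAAI Conference on Artificial Intelligence}, 2016.

\bibitem[Hassibi et~al.(1996)]{hassibi1996}
B.~Hassibi, A.~H. Sayed, and T.~Kailath.
$H^\infty$ optimality of the LMS algorithm.
\emph{IEEE Transactions on Signal Processing}, 44(2):267--280, 1996.

\bibitem[Kobeissi and Berthier(2026)]{kobeissi2026}
Z.~Kobeissi and \'E.~Berthier.
Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples.
arXiv:2606.05967, 2026.

\bibitem[Lambrechts et~al.(2025)]{lambrechts2025}
G.~Lambrechts, D.~Ernst, and A.~Mahajan.
A theoretical justification for asymmetric actor-critic algorithms.
In \emph{International Conference on Machine Learning}, 2025. arXiv:2501.19116.

\bibitem[Pinto et~al.(2018)]{pinto2018}
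L.~Pinto, M.~Andrychowicz, P.~Welinder, W.~Zaremba, and P.~Abbeel.
Asymmetric actor critic for image-based robot learning.
In \emph{Robotics: Science and Systems}, 2018.

\bibitem[Schapire and Warmuth(1996)]{schapire1996}
R.~E. Schapire and M.~K. Warmuth.
On the worst-case analysis of temporal-difference learning algorithms.
\emph{Machine Learning}, 22:95--121, 1996.

\bibitem[Tsitsiklis and Van~Roy(1999)]{tsitsiklis1999}
J.~N. Tsitsiklis and B.~Van~Roy.
Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives.
\emph{IEEE Transactions on Automatic Control}, 44(10):1840--1851, 1999.

\bibitem[van~der Laan and Kallus(2025)]{vanderlaan2025}
L.~van~der Laan and N.~Kallus.
Fitted Q-evaluation without Bellman completeness via occupancy weighting.
arXiv:2512.23805, 2025.

\bibitem[Wang et~al.(2026)]{wang2026}
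W.~Wang, Z.~Zhang, J.~Huang, and J.~Liu.
Localized deep neural actor-critic for decentralized multi-agent reinforcement learning: Finite-time global convergence guarantees.
arXiv:2612.33575, 2026.

\bibitem[Widrow and Hoff(1960)]{widrow1960}
B.~Widrow and M.~E. Hoff.
Adaptive switching circuits.
In \emph{IRE WESCON Convention Record}, 1960.

\end{thebibliography}

\appendix

\section{Proof of the Finite-Time Bound for the Asymmetric Critic}
\label{app:asym}

This appendix derives Theorem~\ref{thm:main} from \eqref{eq:domination} and \eqref{eq:bellman}.

\begin{proof}
We omit the superscript $\pi$.
Let $Y_k = G_k + \gamma^m \Q(X_{k,m})$ be the label obtained by bootstrapping from the true Q-function.
The residuals of $\beta_k$ and $\beta_*$ on this label are,
\begin{equation*}
    u_k = Y_k - \widehat{\Q}_{\beta_k}(X_{k,0}),
    \qquad
    v_k = Y_k - \widehat{\Q}_{\beta_*}(X_{k,0}).
\end{equation*}
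We also write $D_k = \norm{\beta_k - \beta_*}_2^2$ and $\Delta_k = \E\bigl[\norm{\widehat{\Q}_{\beta_k} - \Q}_d^2\bigr]$.

First, we bound one update, for any $\alpha \in (0,1)$.
The projection does not increase the distance to $\beta_*$, we have $\norm{\phi(X_{k,0})}_2 \leq 1$, and $\langle \beta_k - \beta_*, \phi(X_{k,0}) \rangle = v_k - u_k$.
Hence,
\begin{align}
    \frac{D_{k+1} - D_k}{\alpha}
    &\leq 2\delta_k (v_k - u_k) + \alpha \delta_k^2 \nonumber \\
    &= (\delta_k - u_k)^2 - u_k^2 + \bigl(2\delta_k v_k - (1-\alpha)\delta_k^2\bigr) \nonumber \\
    &\leq (\delta_k - u_k)^2 - u_k^2 + \frac{v_k^2}{1-\alpha},
    \label{eq:step}
\end{align}
where the last line maximizes the final bracket over $\delta_k$.

Second, we take the expectations of the three squares.
By \eqref{eq:bellman}, the noise $Y_k - \Q(X_{k,0})$ has zero mean given $X_{k,0}$.
Let $\sigma^2$ be its variance, which does not depend on $k$.
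Every bounded function $f$ then satisfies,
\begin{equation}
    \E\bigl[(Y_k - f(X_{k,0}))^2\bigr] = \sigma^2 + \norm{f - \Q}_d^2.
    \label{eq:regression}
\end{equation}
Moreover, $\delta_k - u_k = \gamma^m (\widehat{\Q}_{\beta_k} - \Q)(X_{k,m})$.
As $\beta_k$ is independent of the $k$-th trajectory, \eqref{eq:regression} and \eqref{eq:domination} give,
\begin{gather*}
    \E[u_k^2] = \sigma^2 + \Delta_k,
    \qquad
    \E[v_k^2] = \sigma^2 + \eps_*^2, \\
    \E[(\delta_k - u_k)^2] = \gamma^{2m}\, \E\bigl[\norm{\widehat{\Q}_{\beta_k} - \Q}_{d_m}^2\bigr] \leq \gamma^m \Delta_k.
\end{gather*}
We substitute these into the expectation of \eqref{eq:step} and average over $0 \leq k < K$.
The left-hand side telescopes, $D_K \geq 0$, and $\E[\norm{\Q - \overline{\Q}}_d^2] \leq \frac{1}{K} \sum_k \Delta_k$ by convexity.
We obtain,
\begin{equation}
    (1-\gamma^m)\, \E\bigl[\norm{\Q - \overline{\Q}}_d^2\bigr]
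    \leq \frac{D_0}{\alpha K} + \frac{\alpha}{1-\alpha} (\sigma^2 + \eps_*^2) + \eps_*^2.
    \label{eq:oracle}
\end{equation}

Finally, we insert the constants.
Let $\alpha = 1/\sqrt{K} \leq 1$ and $h = \frac{1}{2(1-\gamma)}$, so that $L = 2B + h$.
Both $Y_k$ and $\Q$ take values in $[0,2h]$.
Taking $f \equiv h$ in \eqref{eq:regression} thus gives $\sigma \leq h$, and taking $\beta = 0$ in the definition of $\eps_*$ gives $\eps_* \leq 2h$.
\begin{itemize}
    \item Suppose $\alpha L \geq 2B$.
    Since $\beta_*$ and the average parameter both lie in the ball, we have $\norm{\Q - \overline{\Q}}_d \leq 2B + \eps_* \leq \sqrt{\alpha}\, L + \eps_*$ for every realization.
    \item Suppose $\alpha L < 2B$, that is, $h < (1-\alpha) L$.
    Then $\alpha < 1$, so \eqref{eq:oracle} applies.
    Since $D_0 \leq 4B^2 \leq 2BL$ and $\sigma^2 + \eps_*^2 \leq h(h + 2\eps_*)$, its right-hand side is at most,
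    \begin{equation*}
        2\alpha B L + \alpha L (h + 2\eps_*) + \eps_*^2
        = \alpha L^2 + 2\alpha L \eps_* + \eps_*^2
        \leq (\sqrt{\alpha}\, L + \eps_*)^2.
    \end{equation*}
\end{itemize}
Either case gives the first inequality of \eqref{eq:main}.
For the second, $L$ is the average of $2B$ and $\frac{1}{1-\gamma} + 2B$, so $L^2$ is at most the average of their squares, and $(1-\gamma^m)^{-1/2} \leq \frac{1+\gamma^m}{1-\gamma^m}$.
\end{proof}

\section{Proof of the Finite-Time Bound for the Symmetric Critic}
\label{app:sym}

This appendix deduces Corollary~\ref{cor:sym} from the previous argument.

\begin{proof}
Summing \eqref{eq:domination} over $s$ shows that it also holds for the distributions of $W_{k,0}$ and $W_{k,m}$.
The function $\widetilde{Q}^\pi$ takes values in $[0,\frac{1}{1-\gamma}]$ and satisfies \eqref{eq:sym-bellman} in place of \eqref{eq:bellman}.
Appendix~\ref{app:asym} therefore applies with $(W, \chi, \widetilde{Q}^\pi)$ in place of $(X, \phi, \Q^\pi)$.
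The best approximation error of $\widetilde{Q}^\pi$ is at most $\eps_\chi + \norm{Q^\pi - \widetilde{Q}^\pi}_d$, so that,
\begin{equation*}
    \sqrt{\E\bigl[\norm{\widetilde{Q}^\pi - \overline{Q}^\pi}_d^2\bigr]}
    \leq \frac{L K^{-1/4} + \eps_\chi + \norm{Q^\pi - \widetilde{Q}^\pi}_d}{\sqrt{1-\gamma^m}}.
\end{equation*}
By the triangle inequality, replacing $\widetilde{Q}^\pi$ by $Q^\pi$ on the left adds at most $\norm{Q^\pi - \widetilde{Q}^\pi}_d$.
Since $\sqrt{1-\gamma^m} \leq 1$, the result follows.
\end{proof}

\end{document}
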